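\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\xb}{\mathbf{x}_0}
\newcommand{\vav}{v_{\sf av}}
\newcommand{\vho}{v_{\sf ho}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\df}{df}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\gap}{gap}

\begin{document}
\title{Personalized Multi-Agent Linear Bandits under a Shared Budget: Minimax Regret for Agents with Unrelated Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $N$ networked agents, each facing its own $d$-dimensional linear bandit, who choose individual actions and must keep the expected cost of the network below a threshold $\tau$ in every round. Regret is measured against the best feasible assignment of actions to agents. Nothing relates the parameters of different agents. We show that cooperation can nevertheless change the order of the regret, because agents can cancel one another's noise, and we determine by how much. For every noise covariance matrix $\Sigma$ and every horizon $T$, we identify the minimax regret up to logarithmic factors and an additive network diameter. It is the sum of two terms. The first compares the number of unknowns of a group of agents with the number of degrees of freedom that one round reveals about them. The second is the price of certifying the total cost. With independent noise of unit variance, the rate is $d\sqrt T/(\tau-c_0)$ for every $N$, where $c_0$ is the cost of a known feasible action. With correlated noise, the rate depends on the small eigenvalues of $\Sigma$. In large networks every exponent of $T$ between $0$ and $1/2$ occurs, although the noise of each agent has constant variance.
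\end{abstract}

\section{Introduction}

In a constrained stochastic linear bandit, a learner repeatedly selects an action and observes a noisy reward and a noisy cost, both linear in the action. It must keep its expected cost below a threshold. Afsharrad, Oftadeh, Moradipari and Lall \cite{source} introduced a networked version with $N$ heterogeneous agents and one constraint on their average cost. All their agents play the same action. They leave open what can be achieved in heterogeneous environments when this requirement is dropped.

We answer this question for fixed convex decision sets. Each agent chooses its own action, and the network competes with the best feasible assignment of actions. The difficulty is that there are now of order $Nd$ unknowns to learn, and averaging observations over agents reveals none of them.

For example, consider a retailer whose stores choose their own promotions under one budget. The tastes of customers at one store may say nothing about those at another. Daily fluctuations are still related, because weather affects whole regions and a customer who visits one store is missing from the next. A store that has learned its own demand can report the fluctuation it sees. This helps other stores to learn, which in turn improves their reports. We determine how fast this feedback can work.

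\textbf{Linear Bandits.} The single-agent minimax regret is $\tilde\Theta(d\sqrt T)$ \cite{rt,abbasi}. It is attained by optimism, and by phased elimination with optimal designs \cite{book}. Our first lower bound uses a Gaussian prior, as in \cite{rt}.

\textbf{Constrained Bandits.} Under a per-round constraint on the expected cost, OPLB has regret $\tilde O(d\sqrt T/(\tau-c_0))$ \cite{oplb}. We borrow from its analysis the device of restoring feasibility by mixing with a known feasible action. Safe phased elimination appears in \cite{directional}. Safe allocation of shared resources among users with unknown responses is studied in \cite{pricing}.

\textbf{Multi-agent Stochastic Bandits.} The usual gain of $\sqrt N$ from cooperation requires a common target: either a shared parameter \cite{amani} or the average of the local parameters \cite{malb,source,conservative}. It comes from averaging noises that are treated as independent. Our agents have no common target parameter, and we show that with independent unit-variance noise they gain nothing in the minimax sense.

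\textbf{Correlated Noise.} It has been known since Zellner \cite{zellner} that unrelated regressions with correlated errors can help each other. In bandits, correlation has been used through control variates with known means \cite{verma} and through a known covariance between arms \cite{degenne}. Here the mean of each control variate is itself being learned. Our estimator adapts iterative interference cancellation from multiuser detection \cite{wangpoor}, and our rate resembles the fixed-point descriptions of linear receivers in \cite{tsehanly}. We also use randomized actions to remove unknown offsets, as in semiparametric bandits \cite{kws,kko}. Our cost measurements use Gaussian rounding \cite{gw,glt} of a semidefinite program related to minimum trace factor analysis \cite{mtfa}.

Our main result is that the minimax regret is $\mathcal L+\mathcal H$, defined in \eqref{eq:rate}, up to logarithmic factors and an additive diameter. Theorem~\ref{thm:upper} gives an algorithm that attains this rate for any noise with the given covariance. Theorem~\ref{thm:lower} gives a matching lower bound for each covariance, even for centralized algorithms. Suppose, for instance, that $\Sigma$ treats the agents symmetrically and has eigenvalues $\nu_j$. Then the accuracy $\varepsilon$ that the agents can reach in $n$ rounds solves
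\[
\frac1N\sum_{j=1}^N\frac{\varepsilon^2}{\varepsilon^2+d\nu_j}=\frac dn .
\]
To our knowledge, no earlier work determines the minimax regret of this problem, or shows that cooperation among bandits with unrelated parameters can produce a continuum of regret exponents.

\section{Preliminaries}

\textbf{Notations.} We write $[n]=\{1,\dots,n\}$. For $S\subseteq[N]$, $\one_S$ is the indicator vector, $\one=\one_{[N]}$ and $I_S=\diag(\one_S)$. The entrywise product is $\circ$ and the pseudoinverse is $M^+$. For $M\succeq0$, let $\|u\|_{M^+}=\inf\{\rho\ge0:uu^\top\preceq\rho^2M\}$. This equals $\sqrt{u^\top M^+u}$ on the range of $M$, is infinite elsewhere, and is lower semicontinuous in $(u,M)$. Unless stated otherwise, $O(\cdot)$, $\Omega(\cdot)$ and $\asymp$ hide absolute constants.

Fix an $N\times N$ matrix $\Sigma\succeq0$ with $\Sigma_{ii}\le1$. For nonempty $S\subseteq[N]$, $i\in S$ and $s>0$, define
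\[
\ell_i(S,s)=s\,[(\Sigma+sI_S)^+]_{ii},\qquad \df(S,s)=\sum_{i\in S}\ell_i(S,s).
\]
The quantity $\df(S,s)$ counts the degrees of freedom of a signal of variance $s$ on $S$ that are visible through noise of covariance $\Sigma$. For $a\in(0,1]$, call $(S,a)$ \emph{unresolved at time $n$} if $n\df(S,a^2/d)\le d|S|$. The \emph{resolution} of the network is
\begin{equation}\label{eq:eps}
\varepsilon(n)=\sup\Big\{\frac{|S|}{N}\,a:\ (S,a)\text{ is unresolved at time }n\Big\},\qquad\sup\emptyset=0 .
\end{equation}

\begin{lemma}\label{lem:df}
(a) $s/\ell_i(S,s)=\min\{q^\top(\Sigma+sI_S)q:q_i=1\}$. In particular, $0<\ell_i(S,s)\le1$.

(b) The map $B\mapsto\tr[B(\Sigma+B)^+]$ is monotone on $B\succeq0$. In particular, $\df(S,s)$ is nondecreasing in $s$.

(c) If $\sigma^2I_S\preceq\Sigma$ and $n\ge1$, then $\varepsilon(n)\ge|S|\sigma/(N\sqrt n)$.
\end{lemma}
\begin{proof}
(a) Put $M=\Sigma+sI_S$. The basis vector $e_i$ is in the range of $M$, so Cauchy--Schwarz gives $q_i^2\le M^+_{ii}\,q^\top Mq$, with equality at $q=M^+e_i/M^+_{ii}$. Also $q^\top Mq\ge sq_i^2$.

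(b) For $\Sigma\succ0$ the map equals $N-\tr[\Sigma(\Sigma+B)^{-1}]$, which is monotone. In general, replace $\Sigma$ by $\Sigma+\zeta I$ and let $\zeta\downarrow0$. The limit is the stated map because the range of $B$ lies in that of $\Sigma+B$.

(c) We may assume $\sigma>0$, and $\Sigma_{ii}\le1$ gives $\sigma\le1$. By (a), $\ell_i(S,s)\le s/\sigma^2$. Hence $(S,\sigma/\sqrt n)$ is unresolved at time $n$.
\end{proof}

The \emph{median} of points $X_1,\dots,X_K$ in a Euclidean space is the point $X_l$ that is the center of the smallest ball containing more than $K/2$ of them. The next fact is standard; see \cite{hsu}.

\begin{lemma}\label{lem:median}
If $X_1,\dots,X_K$ are independent and $\E\|X_l-f\|^2\le v$ for all $l$, then their median is within $6\sqrt v$ of $f$ with probability at least $1-e^{-K/8}$.
\end{lemma}
\begin{proof}
By the inequalities of Markov and Hoeffding, with this probability more than half of the points are within $2\sqrt v$ of $f$. The ball around the median then has radius at most $4\sqrt v$ and contains one of these points.
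\end{proof}

\section{Problem Formulation}

\textbf{Initial setup.} The agents are the nodes of a known connected graph $G$ on $[N]$. After each round they may exchange messages of any length with their neighbors. As in \cite{source}, a coordinator receives no feedback. Here it only broadcasts a fresh random sign in each round.

\textbf{Local bandit problems.} Agent $i$ has unknown parameters $\theta^i,\mu^i\in\R^d$. In round $t$ it plays $x_t^i\in\D$ and observes
\[
r_t^i=\langle x_t^i,\theta^i\rangle+\eta^i_{r,t},\qquad c_t^i=\langle x_t^i,\mu^i\rangle+\eta^i_{c,t}.
\]

\textbf{The global bandit problem.} A \emph{profile} $x=(x^1,\dots,x^N)\in\D^N$ has reward and cost
\[
r(x)=\frac1N\sum_i\langle x^i,\theta^i\rangle,\qquad c(x)=\frac1N\sum_i\langle x^i,\mu^i\rangle .
\]
It is feasible if $c(x)\le\tau$. Let $x^*$ be a feasible profile of largest reward $r^*$. The policy of round $t$ is the conditional law of the profile played, given everything before that round. Let $\bar x_t$ be its mean. We require $c(\bar x_t)\le\tau$ for all $t\in[T]$, and define the regret
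\[
\mathcal R(T)=\sum_{t=1}^T\big(r^*-r(\bar x_t)\big).
\]
Restricting to profiles with $x^1=\dots=x^N$ recovers the objective and constraint of \cite{source}. Our benchmark is therefore at least as large as theirs. Whenever it is strictly larger, every feasible common-action algorithm has linear regret against it.

\textbf{Assumptions.}
\begin{assumption}\label{a1}
The pairs of noise vectors $(\eta_{r,t},\eta_{c,t})\in\R^N\times\R^N$ are i.i.d.\ over $t$ and independent of the algorithm's random choices. Each of the two vectors has mean zero and known covariance $\Sigma$, with $\Sigma_{ii}\le1$.
\end{assumption}
\begin{assumption}
The set $\D\subset\R^d$ is convex and compact, and $\langle x,\theta^i\rangle,\langle x,\mu^i\rangle\in[0,1]$ for all $x\in\D$ and $i\in[N]$.
\end{assumption}
\begin{assumption}\label{a3}
There is a known $x_0\in\D$ such that $\xb=(x_0,\dots,x_0)$ has known cost $c_0$, and $\kappa:=\tau-c_0\in(0,1]$.
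\end{assumption}

\textbf{The rate.} Define the variances
\[
\vav=\frac{\one^\top\Sigma\one}{N^2},\qquad
\vho=\max\Big\{\frac{\sigma^2|S|}{N^2}\min\Big(1,\frac{|S|}{\kappa N}\Big):\ S\ne\emptyset,\ \sigma^2I_S\preceq\Sigma\Big\}.
\]
They correspond to two ways of measuring the total cost: averaging over agents, and holding some agents back toward $x_0$. The two terms of the minimax regret are
\begin{equation}\label{eq:rate}
\mathcal L=\max_{n\in[T]}\ n\min\Big\{1,\frac{\varepsilon(n)}\kappa\Big\},\qquad
\mathcal H=\min\Big\{T,\ \frac{\sqrt{\vav T}}\kappa,\ \Big(\frac{\vho T^2}{\kappa^2}\Big)^{1/3}\Big\}.
\end{equation}
Since $\df(S,s)\le|S|$, we have $\varepsilon(1)=1$ and $\mathcal L\ge1$.

\section{Algorithm description}

Algorithm~\ref{alg:main}, Multi-Agent Noise-Cancelling Elimination (MA-NCE), runs in episodes of three phases. For a failure probability $\delta\in(0,1)$, put $\iota=\lceil\log_2(32dNT/(\kappa\delta))\rceil$ and
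\[
h(n)=1+\min\Big\{\frac{\sqrt{\vav n}}\kappa,\Big(\frac{\vho n^2}{\kappa^2}\Big)^{1/3}\Big\},\qquad
\beta(n)=40\iota\Big(\varepsilon(n)+\frac{\kappa h(n)}n\Big).
\]
The agents share a convex set $Z\subseteq\D^N$ of candidate profiles, an error level $\gamma$ and a sample size $n$. Candidates may be infeasible, so the agents work with the contracted profiles
\[
\tilde x=\xb+\frac{x-\xb}{1+\gamma},\qquad\tilde Z=\{\tilde x:x\in Z\}.
\]

\textbf{Exploration-exploitation phase.} Many agents must explore at once, while their mean profile stays in $\tilde Z$. The shared budget prevents $\tilde Z$ from being a product set, so their exploration distributions have to be chosen jointly.

\begin{lemma}\label{lem:design}
Let $X\subseteq\D^N$ be nonempty, convex and compact, and let $w_1,\dots,w_N>0$. There are distributions $\pi^i$ on $\D$, with means $z^i$ and covariances $C_i$, such that
\begin{enumerate}
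\item[(i)] $z=(z^1,\dots,z^N)\in X$;
\item[(ii)] $\|u-z^i\|_{C_i^+}\le\sqrt d$ for all $u$ in the support of $\pi^i$;
\item[(iii)] $\sum_iw_i\|x^i-z^i\|_{C_i^+}\le3\sqrt d\sum_iw_i$ for all $x\in X$.
\end{enumerate}
\end{lemma}
\begin{proof}
Passing to the affine hull of $\D$ can only lower $d$, so assume that $\D$ has nonempty interior. For $p\in\R^d$, let $o_p$ minimize $\langle p,\cdot\rangle$ on $\D$, and put
\[
\gap_p(u)=\langle p,u-o_p\rangle,\qquad K(p)=\{u\in\D:\gap_p(u)\le1\}.
\]
The convex body $K(p)$ is Hausdorff continuous in $p$. Indeed, if $|\gap_p-\gap_{p'}|\le\zeta$ on $\D$ and $u\in K(p)$, then $o_{p'}+(u-o_{p'})/(1+\zeta)\in K(p')$.

Let $\mathcal Q(p)$ be the set of distributions on $K(p)$ whose covariance has maximal determinant. This determinant equals $\det\E[(1,u)(1,u)^\top]$, which is weakly continuous and log-concave in the distribution. Thus $\mathcal Q(p)$ is nonempty, convex and compact, and $\mathcal Q$ has a closed graph by Berge's maximum theorem.

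The Kiefer--Wolfowitz theorem \cite{kw} states that if a distribution on a compact spanning subset of $\R^m$ maximizes the determinant of $M=\E[aa^\top]$, then $a^\top M^{-1}a\le m$ on that subset. Apply it with $a=(1,u)$. A member of $\mathcal Q(p)$ with mean $\bar u$ and covariance $C$ then satisfies $\|u-\bar u\|_{C^+}\le\sqrt d$ on $K(p)$. If $g=\gap_p(u)>1$, then $u=gu'-(g-1)o_p$ for some $u'\in K(p)$. Hence
\begin{equation}\label{eq:cap}
\|u-\bar u\|_{C^+}\le(1+2\gap_p(u))\sqrt d\qquad\text{for all }u\in\D .
\end{equation}

Let $\Pi$ be the Euclidean projection onto $X$, and fix $k\ge1$. For $z\in\D^N$ put $p_i=k(z-\Pi z)^i/w_i$, and map $z$ to the set of mean profiles of $\prod_i\mathcal Q(p_i)$. By Kakutani's theorem this map has a fixed point $z$. So there are $\pi^i\in\mathcal Q(p_i)$ with means $z^i\in K(p_i)$, and these satisfy (ii). For $x\in X$,
\[
0\le\sum_iw_i\gap_{p_i}(x^i)=\sum_iw_i\gap_{p_i}(z^i)+k\langle z-\Pi z,x-z\rangle\le\sum_iw_i-k\|z-\Pi z\|^2 .
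\]
With \eqref{eq:cap} this gives (iii). It also gives $\|z-\Pi z\|^2\le\sum_iw_i/k$. Let $k\to\infty$ along a subsequence on which all $\pi^i$ converge weakly. The limit satisfies (i). It inherits (ii) and (iii) by lower semicontinuity, since each of its support points is a limit of support points.
\end{proof}

A \emph{probe} with active set $S$ takes two rounds. In each of them, every agent $i\in S$ draws its action independently from $\pi^i$, and every other agent plays $z^i$. With subscripts $1,2$ for the two rounds, put
\[
\phi^i=(C_i^+)^{1/2}\frac{x_1^i-x_2^i}{\sqrt2},\qquad y^i=\frac{r_1^i-r_2^i}{\sqrt2},\qquad f^i=C_i^{1/2}\theta^i .
\]
Then $y^i=\langle\phi^i,f^i\rangle+\xi^i$, where $\xi$ has mean zero and covariance $\Sigma$. The $\phi^i$ are centered and independent of each other and of $\xi$. They vanish outside $S$. For $i\in S$, we have $\|\phi^i\|^2\le2d$, and $\E[\phi^i\phi^{i\top}]$ is the projection onto the range of $C_i$.

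Algorithm~\ref{alg:schedule} lists the probes in stages, without using any data. The agents execute the list of each stage $8\iota$ times. Stage $j$ halves the estimation error of the agents in $A_{j+1}$. An agent that has collected enough information leaves the active set. Its differences $y^i$ are then pure noise, which helps the agents that remain.

\begin{algorithm}[H]
\caption{Schedule$(n)$}\label{alg:schedule}
\begin{algorithmic}[1]
\State $J\gets\lceil\log_2(\sqrt d\,n/\kappa)\rceil$, $A_0\gets[N]$
\For{$j=0,\dots,J-1$}
\State $s\gets4^{-j}$, $S\gets A_j$; give each agent credit $0$
\While{$S\ne\emptyset$ and $n\df(S,s)>d|S|$}
\State Append a probe with active set $S$ to stage $j$
\State Add $\ell_i(S,s)$ to the credit of each $i\in S$
\State Remove from $S$ all agents with credit at least $288d$
\EndWhile
\State $s_i\gets s$ for $i\in S$; \ $A_{j+1}\gets A_j\setminus S$
\EndFor
\State $s_i\gets4^{-J}$ for $i\in A_J$; \ $w_i\gets\min\{1,\sqrt{ds_i}\}$ for all $i$
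\end{algorithmic}
\end{algorithm}

Once the data have been shared, they are processed stage by stage, starting from $\hat f^i=0$. In stage $j$, consider an agent $i\in A_{j+1}$ and a probe whose active set $S$ contains $i$. Let $q$ be the minimizer in Lemma~\ref{lem:df}(a) for $s=4^{-j}$, and form
\begin{equation}\label{eq:U}
U=\phi^i\sum_{k=1}^Nq_k\big(y^k-\langle\phi^k,\hat f^k\rangle\big).
\end{equation}
Thus agent $i$ uses the residuals of the others to cancel its own noise. Within each execution, average these vectors with weights proportional to $\ell_i(S,s)$. Then take the median of the $8\iota$ averages. When all medians of the stage have been computed, add each to its $\hat f^i$.

At the end, set $\hat\theta^i=(C_i^+)^{1/2}\hat f^i$ if $w_i<1$, and $\hat\theta^i=0$ otherwise. The same computation on the costs gives $\hat\mu^i$.

\textbf{Certification phase.} Probes measure only differences between actions. Feasibility also requires an estimate $\hat c_z$ of the level $c(z)$. If the first term attains the minimum in $h(n)$, the agents play $z$ for $8\iota$ blocks of $n$ rounds. They average the observed costs over agents and rounds within each block, and $\hat c_z$ is the median of these averages. Otherwise they compare $z$ with $\xb$, using the following codes.

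\begin{lemma}\label{lem:code}
Let $\zeta>0$ and $k=25\iota$. There is a partition of $[N]$ into at most $\iota$ groups with the following property. For each group $B$ there are vectors $g_1,\dots,g_k\in\R^N$, vectors $m_1,\dots,m_k\in[-1,1]^N$ supported on $B$, and a pair $(S,\sigma)$ with $\sigma^2I_S\preceq\Sigma$ and $|S|\ge|B|/4$, such that
\[
\sum_lg_l\circ m_l=\one_B,\qquad2\sum_lg_l^\top\Sigma g_l\le8|S|\sigma^2+\zeta .
\]
\end{lemma}
\begin{proof}
Since $\log_2N+1\le\iota$, it suffices to find such a group of size at least $|A|/2$ inside any nonempty $A\subseteq[N]$. Let $P=\{y\in[0,1]^A:\sum_iy_i\ge3|A|/4\}$. Minimize $\tr(\Sigma Y)$ over $Y\succeq0$ and $y\in P$, subject to $Y_{ii}\ge y_i$ for $i\in A$. The choice $Y=2I$ satisfies Slater's condition. Hence there is $\psi\ge0$, supported on $A$, for which the optimal value equals
\[
\inf_{Y\succeq0}\tr[(\Sigma-\diag\psi)Y]+\min_{y\in P}\sum_{i\in A}\psi_iy_i .
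\]
The value is finite, so $\diag\psi\preceq\Sigma$ and the first term is zero.

Let $\sigma^2$ be the $\lceil3|A|/4\rceil$-th smallest $\psi_i$ on $A$, and let $S=\{i\in A:\psi_i\ge\sigma^2\}$. Then $|S|\ge|A|/4$, $\sigma^2I_S\preceq\Sigma$, and the optimal value is at most $|A|\sigma^2$. Take a solution within $\zeta/2$ of optimal and put $B=\{i\in A:y_i\ge1/2\}$, so that $|B|\ge|A|/2$. After doubling $Y$, we have $Y_{ii}\ge1$ on $B$ and $\tr(\Sigma Y)\le8|S|\sigma^2+\zeta$.

Draw $g_1,\dots,g_k$ independently from $\mathcal N(0,4Y/k^2)$. By Gaussian concentration, a sum of the absolute values of $k$ independent standard normals is below $k/2$ with probability at most $\exp(-k(\sqrt{2/\pi}-1/2)^2/2)\le e^{-\iota}$. So $\sum_l|g_{l,i}|\ge1$ for all $i\in B$, except with probability at most $Ne^{-\iota}<1/2$. By Markov's inequality, with probability at least $1/2$,
\[
2\sum_lg_l^\top\Sigma g_l\le\frac{16}k\tr(\Sigma Y)\le\tr(\Sigma Y).
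\]
Fix an outcome with both properties, and set $m_{l,i}=\operatorname{sign}(g_{l,i})/\sum_{l'}|g_{l',i}|$ for $i\in B$.
\end{proof}

Use the lemma with $\zeta=(\kappa/n)^2$, and treat the groups in turn. For group $B$, put
\[
\alpha=\min\Big\{\frac12,\frac{|B|}{\kappa N}\Big\},\qquad n_B=\min\{n,\lceil h(n)/\alpha\rceil\}.
\]
For each $l\in[k]$, spend $32\iota n_B$ rounds as follows. Given the coordinator's fresh uniform sign $\varsigma$, agent $i$ plays
\begin{equation}\label{eq:hold}
z^i+\tfrac{1+\varsigma m_{l,i}}2(x_0-z^i)\quad\text{if }i\in B,\qquad z^i+\alpha(x_0-z^i)\quad\text{if }i\notin B .
\end{equation}
Pair the first $8\iota n_B$ rounds of sign $+1$ with the first $8\iota n_B$ rounds of sign $-1$. Let $V_{l,u}\in\R^N$ be the difference of the observed cost vectors in the $u$-th pair. Average the numbers $\frac1N\sum_lg_l^\top V_{l,u}$ over blocks of $n_B$ values of $u$, and let $\hat F_B$ be the median of the $8\iota$ averages. Finally, set $\hat c_z=c_0-\sum_B\hat F_B$.

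\textbf{Communication phase.} The agents play $z$ for $\max\{n,\diam G\}$ rounds and relay all data from the first two phases. Every agent can then compute the affine functions
\begin{align}
\hat r(x)&=\frac{1+\gamma}N\sum_i\langle\tilde x^i-z^i,\hat\theta^i\rangle,\nonumber\\
\hat c(x)&=c_0+(1+\gamma)\Big(\hat c_z-c_0+\frac1N\sum_i\langle\tilde x^i-z^i,\hat\mu^i\rangle\Big).\label{eq:est}
\end{align}
All agents make arbitrary choices by the same rule. If a step is undefined, because a sign occurs too rarely or the set $F$ below is empty, they play $\xb$ from then on.

\begin{algorithm}[H]
\caption{MA-NCE}\label{alg:main}
\begin{algorithmic}[1]
\State $Z\gets\D^N$, $\gamma\gets1/\kappa$, $n\gets1$
\While{fewer than $T$ rounds have been played}
\State Compute the probes and the weights $w_i$ by Schedule$(n)$
\State Obtain $(\pi^i,z^i,C_i)$ from Lemma~\ref{lem:design} with $X=\tilde Z$
\State Run the three phases and compute $\hat r,\hat c$ by \eqref{eq:est}
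\State $\beta'\gets(1+\gamma)\beta(n)$, \ $F\gets\{x\in Z:\hat c(x)\le\tau+\beta'\}$
\State $Z\gets\{x\in F:\hat r(x)\ge\max_F\hat r-4\beta'/\kappa\}$
\If{$\gamma\le1$ or $\beta(n)>\kappa/24$}
\State $n\gets\min\{2n,T\}$ \Comment{a growth episode}
\EndIf
\State $\gamma\gets\min\{\gamma,6\beta'/\kappa\}$
\EndWhile
\end{algorithmic}
\end{algorithm}

\section{Regret Analysis}

We first bound the estimation error in one episode. We then bound the regret of MA-NCE, and finally show that no algorithm does substantially better. For the analysis, the last episode is run to completion.

\begin{theorem}\label{thm:conf}
Let Assumptions \ref{a1}--\ref{a3} hold, and suppose that $Z$ is nonempty, convex and compact at the start of an episode. The first two phases take $O(\iota^3n)$ rounds. With conditional probability at least $1-4N\iota e^{-\iota}$, there is a constant $b$ such that, for all $x\in Z$,
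\[
|\hat r(x)-b-r(x)|\le(1+\gamma)\beta(n),\qquad|\hat c(x)-c(x)|\le(1+\gamma)\beta(n).
\]
\end{theorem}
\begin{proof}
\emph{Step 1: the schedule.} Consider the part of a stage during which $m/2<|S|\le m$. Each probe distributes credit $\df(S,s)>dm/(2n)$ within a fixed set of at most $m$ agents, and no credit exceeds $289d$. So this part has at most $578n$ probes. There are at most $\iota$ such parts per stage, $J\le\iota$ stages, and $8\iota$ executions. The first phase therefore takes $O(\iota^3n)$ rounds. The second takes at most $800\iota^3n$.

If a stage ends with $S\ne\emptyset$, then $n\df(S,s)\le d|S|$. By Lemma~\ref{lem:df}(b), $(S,\min\{1,\sqrt{ds}\})$ is unresolved at time $n$, so $\frac1N\sum_{i\in S}w_i\le\varepsilon(n)$. Agents in $A_J$ have $w_i\le\kappa/n$. Therefore
\begin{equation}\label{eq:wbar}
\bar w:=\frac1N\sum_iw_i\le\iota\,\varepsilon(n)+\kappa/n .
\end{equation}

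\emph{Step 2: noise cancellation.} We show inductively that, at the start of stage $j$, every $i\in A_j$ has $\|f^i-\hat f^i\|^2\le s=4^{-j}$. This holds for $j=0$, because $\|f^i\|^2$ is the variance under $\pi^i$ of a quantity in $[0,1]$.

Condition on the earlier stages and assume the claim for $j$. In a probe with active set $S\subseteq A_j$, the residuals in \eqref{eq:U} equal $\langle\phi^k,f^k-\hat f^k\rangle+\xi^k$. Their second moment matrix is at most $\Sigma+sI_S$. Both $f^i$ and $\hat f^i$ lie in the range of $C_i$. Independence, $q_i=1$ and Lemma~\ref{lem:df}(a) give
\[
\E U=f^i-\hat f^i,\qquad\E\|U\|^2\le2d\,q^\top(\Sigma+sI_S)q=\frac{2ds}{\ell_i(S,s)} .
\]
The probes are conditionally independent, and the weights $\ell_i$ of an agent $i\in A_{j+1}$ sum to at least $288d$. Its weighted average thus has mean squared error at most $2ds/(288d)=s/144$. By Lemma~\ref{lem:median}, its updated estimate has error at most $\sqrt s/2$, except with probability $e^{-\iota}$.

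Take a union bound over stages, agents, rewards and costs. Except with probability $2N\iota e^{-\iota}$, the final error of every agent $i$ is at most $\sqrt{s_i}$. Now let $x\in Z$. The quantity $|\langle\tilde x^i-z^i,\hat\theta^i-\theta^i\rangle|$ is at most $w_i\|\tilde x^i-z^i\|_{C_i^+}/\sqrt d$ if $w_i<1$, and at most $1=w_i$ otherwise. Lemma~\ref{lem:design}(iii) gives
\begin{equation}\label{eq:contrast}
\frac1N\sum_i|\langle\tilde x^i-z^i,\hat\theta^i-\theta^i\rangle|\le4\bar w ,
\end{equation}
and the same holds for the costs.

\emph{Step 3: the level.} Write $h=h(n)$. If the agents use averaging, then $\vav/n\le(\kappa h/n)^2$. Lemma~\ref{lem:median} gives $|\hat c_z-c(z)|\le6\kappa h/n$, except with probability $e^{-\iota}$.

Otherwise $\vho/h\le(\kappa h/n)^2$. Put $F_i=\langle x_0-z^i,\mu^i\rangle$, so that $c(z)=c_0-\frac1N\sum_iF_i$. For each $B$ and $l$, Hoeffding's inequality shows that both signs occur at least $8\iota n_B$ times, except with probability $2e^{-4\iota}$. Condition on signs with this property. The vectors $V_{l,u}$ are then independent, with coordinates of mean $m_{l,i}F_i$ and with covariance $2\Sigma$. By Lemma~\ref{lem:code}, each block average has mean $\frac1N\sum_{i\in B}F_i$ and variance at most
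\[
\frac{8|S|\sigma^2}{N^2}\Big(\frac\alpha h+\frac1n\Big)+\zeta
\le\frac{32\vho}h+8\varepsilon(n)^2+\zeta
\le33\Big(\varepsilon(n)+\frac{\kappa h}n\Big)^2 .
\]
Here we used $\alpha\le4\min\{1,|S|/(\kappa N)\}$ and Lemma~\ref{lem:df}(c). Applying Lemma~\ref{lem:median} and summing over the groups gives
\begin{equation}\label{eq:level}
|\hat c_z-c(z)|\le35\iota\big(\varepsilon(n)+\kappa h/n\big),
\end{equation}
except with probability $\iota(50\iota e^{-4\iota}+e^{-\iota})\le2\iota e^{-\iota}$.

Finally, $c(x)=c_0+(1+\gamma)(c(\tilde x)-c_0)$, and $r(x)-(1+\gamma)r(\tilde x)$ does not depend on $x$. The theorem follows from \eqref{eq:wbar}, \eqref{eq:contrast} and \eqref{eq:level}.
\end{proof}

\begin{theorem}\label{thm:upper}
Let Assumptions \ref{a1}--\ref{a3} hold. With probability at least $1-\delta$, MA-NCE satisfies $c(\bar x_t)\le\tau$ for all $t\in[T]$, and
\[
\mathcal R(T)\le O\big(\iota^5(\mathcal L+\mathcal H)\big)+\iota\diam G .
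\]
\end{theorem}
\begin{proof}
\emph{Step 1: the number of episodes.} An episode with $n=T$ is the last one, so there are at most $\log_2T+2$ growth episodes. In any other episode $\gamma>1$, and the new value of $\gamma$ is at most $(1+\gamma)/4\le\gamma/2$. There are at most $\log_2(1/\kappa)+1$ of these. So there are at most $\iota$ episodes. The conclusion of Theorem~\ref{thm:conf} holds in all of them, except with probability $4N\iota^2e^{-\iota}\le32N2^{-\iota}\le\delta$. We work on this event.

\emph{Step 2: an invariant.} At the start of each episode, $Z$ is convex and compact, and
\begin{equation}\label{eq:inv}
x^*\in Z,\qquad c(x)\le\tau+\kappa\gamma\ \text{ and }\ r(x)\ge r^*-\gamma\quad\text{for all }x\in Z .
\end{equation}
This holds initially. To propagate it, first note that for $u\ge0$,
\begin{equation}\label{eq:sens}
c(x)\le\tau+u\quad\Longrightarrow\quad r(x)\le r^*+u/\kappa .
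\end{equation}
Indeed, mixing $x$ with weight $u/(\kappa+u)$ on $\xb$ gives a feasible profile and loses at most $u/\kappa$ in reward.

By Theorem~\ref{thm:conf}, $x^*\in F$ and $c\le\tau+2\beta'$ on $F$. By \eqref{eq:sens},
\[
\max_F\hat r-\hat r(x^*)\le2\beta'/\kappa+2\beta'\le4\beta'/\kappa ,
\]
so $x^*$ is retained. Every retained $x$ has $r(x)\ge r^*-4\beta'/\kappa-2\beta'\ge r^*-6\beta'/\kappa$. The new $Z$ is the old one intersected with two closed halfspaces. This proves \eqref{eq:inv}.

\emph{Step 3: feasibility and regret in one episode.} By \eqref{eq:inv}, every profile in $\tilde Z$ is feasible and has reward at least $r^*-2\gamma/(1+\gamma)\ge r^*-2\min\{1,\gamma\}$. The mean profile is $z\in\tilde Z$ in all rounds except those that use \eqref{eq:hold}.

Consider such a round. If $\alpha=1/2$, the mean profile is $(z+\xb)/2$, which is feasible. Otherwise it differs only on $B$ from $(1-\alpha)z+\alpha\xb$. The latter has cost at most $\tau-\alpha\kappa=\tau-|B|/N$, so the mean profile is again feasible. In both cases its reward is at least $r(z)-2\alpha$. Group $B$ takes $800\iota^2n_B$ rounds, and $\alpha n_B\le2h(n)$. The regret of the episode is therefore at most
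\begin{equation}\label{eq:episode}
O\big(\iota^3(n\min\{1,\gamma\}+h(T))\big)+\diam G .
\end{equation}

\emph{Step 4: summation.} If $n>1$, let $n'\ge n/2$ be the sample size of the most recent growth episode. Either that episode began with $\gamma\le1$ and ended with $\gamma\le12\beta(n')/\kappa$, or $\beta(n')>\kappa/24$. Since $\gamma$ never increases, in both cases
\[
n\min\{1,\gamma\}\le2n'\min\{1,24\beta(n')/\kappa\}=O\big(\iota(\mathcal L+h(T))\big).
\]
The same bound is trivial for $n=1$. Summing \eqref{eq:episode} gives $O(\iota^5(\mathcal L+h(T)))+\iota\diam G$. The theorem follows because $\mathcal R(T)\le T$, $\min\{T,h(T)\}\le1+\mathcal H$ and $\mathcal L\ge1$.
\end{proof}

The lower bound holds for each $\Sigma$ separately, and it allows the learner to see all observations immediately.

\begin{theorem}\label{thm:lower}
Fix $N$, $T$, $\Sigma$, $d\ge3$, $c_0=1/2$ and $\kappa\le1/8$. Let the reward and cost noises be independent $\mathcal N(0,\Sigma)$ vectors. Suppose that on every instance satisfying Assumptions \ref{a1}--\ref{a3}, with probability at least $0.9$, a centralized algorithm is feasible in all rounds and has regret at most $R$, where $R>0$. Then
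\[
R=\Omega\Big(\frac{\mathcal L}{\sqrt{\log(2N)}}+\mathcal H\Big).
\]
\end{theorem}
\begin{proof}
In both parts, actions have the form $(1,y,u)$, the baseline is $x_0=(1,0,0)$, and the mean reward of every agent is $y$. Rewards thus carry no information. Feasible rounds have nonnegative regret, so on the event of success the regret of any initial set of rounds is at most $R$.

\emph{Part 1: the term $\mathcal L$.} Let $(S,a)$ be unresolved at a time $n\le T$. Put $k=d-2\ge d/3$. Let $y$ range over $[0,1]$ and $u$ over the unit ball of $\R^k$. Agent $i$ has mean cost
\[
\tfrac12+2\kappa y-\langle u,\omega^i\rangle .
\]
Set $\omega^i=0$ outside $S$, and draw $\omega=(\omega^i)_{i\in S}$ from $\mathcal N(0,sI)$, where
\[
a'=\min\Big\{a,\frac{\kappa N}{|S|}\Big\},\qquad s=\frac{a'^2}{16d\,(1+\sqrt{2\ln(10N)})^2}.
\]
Write $\bar\omega=\frac1N\sum_i\|\omega^i\|$ and $b=\frac{|S|}N\sqrt{ks}$.

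We first bound what the algorithm can learn. Given the history through round $t$, the posterior of $\omega$ is Gaussian, with mean $\hat\omega_t$ and covariance $Q_t\preceq sI$. Up to a known shift, the cost vector of round $t$ is $-W_t\omega+\eta_{c,t}$. The matrix $W_t$ is determined by the actions played and satisfies $W_tW_t^\top\preceq I_S$. Put $B_t=W_tQ_{t-1}W_t^\top\preceq sI_S$. The Gaussian update formula and Lemma~\ref{lem:df}(b) give
\[
\tr(Q_{t-1}-Q_t)=\tr\big[(\Sigma+B_t)^+W_tQ_{t-1}^2W_t^\top\big]\le s\tr\big[B_t(\Sigma+B_t)^+\big]\le s\df(S,s)\le\frac{sd|S|}n .
\]
This holds along every history, however the actions are chosen. Hence
\begin{equation}\label{eq:post}
\E\|\hat\omega_t\|^2=\E\tr(Q_0-Q_t)\le3tks|S|/n .
\end{equation}

Let $m=\lceil n/10^6\rceil$. Let $\bar u$ collect the $u$-components, for agents in $S$, of $\frac1m\sum_{t\le m}\bar x_t$. It is determined by the history through round $m-1$, and $\|\bar u\|^2\le|S|$. Consider five events.
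\begin{enumerate}
\item All $\|\omega^i\|\le a'/4$. By Gaussian concentration, this fails with probability at most $0.1$. On this event the instance is valid and $\bar\omega\le\kappa/4$, so $r^*=\frac12+\frac{\bar\omega}{2\kappa}$.
\item The algorithm succeeds. The probability that event 1 holds and this one fails is at most $0.1$.
\item $\bar\omega\ge b/80$. The Chernoff bound $\Pr(\chi^2_k\le\lambda k)\le(e\lambda)^{k/2}$ for $\lambda<1$ shows that $\|\omega^i\|\le\sqrt{ks}/40$ has probability below $0.05$ for each $i\in S$. By Markov's inequality, this happens for at least half of $S$ with probability at most $0.1$.
\item $\langle\bar u,\hat\omega_{m-1}\rangle/N\le b/160$. By \eqref{eq:post}, the left side has second moment at most $3b^2/10^6$. So this fails with probability at most $0.1$.
\item $\langle\bar u,\omega-\hat\omega_{m-1}\rangle\le0$. By symmetry of the posterior, this fails with probability at most $0.5$.
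\end{enumerate}
With positive probability all five occur. Feasibility then bounds the average reward of the first $m$ rounds by $\frac12+\frac{\langle\bar u,\omega\rangle}{2\kappa N}$. Consequently
\[
R\ge\frac m{2\kappa}\Big(\bar\omega-\frac{\langle\bar u,\omega\rangle}N\Big)\ge\frac{mb}{320\kappa}
=\Omega\Big(\frac n{\sqrt{\log(2N)}}\min\Big\{1,\frac{|S|a}{N\kappa}\Big\}\Big).
\]
Take the supremum over $(S,a)$ and $n$.

\emph{Part 2: the term $\mathcal H$.} Assume $\vav,\vho>0$, since otherwise $\mathcal H=0$. Let $(S,\sigma)$ attain $\vho$, and put
\[
q=\min\Big\{1,\frac{|S|}{\kappa N}\Big\},\qquad g=\frac{\kappa qN}{4|S|}\le\frac14,\qquad
\Delta=\min\Big\{\frac{\kappa q}4,\ \frac14\sqrt{\frac{\vav}T},\ \frac16\sqrt{\frac{\vho}R}\Big\}.
\]
Now let $y$ and $u$ both range over $[0,1]$, with any remaining coordinates equal to zero. In instance 0, agent $i$ has mean cost $\frac12+2\kappa y-gu\,(\one_S)_i$. Instance 1 adds $p_i-f(1-u)(\one_S)_i$ to this cost, where
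\[
p=\frac{\Delta\,\Sigma\one}{N\vav},\qquad f=\frac{\Delta N}{|S|}\le g .
\]
We have $\frac1N\sum_ip_i=\Delta$ and $|p_i|\le\|p\|_{\Sigma^+}=\Delta/\sqrt{\vav}\le1/4$. Thus both instances have local mean costs in $[0,1]$ and $c(\xb)=1/2$.

Let $\bar b_t$ be the mean of $\frac1N\sum_{i\in S}(1-u^i)$ under the policy of round $t$. The optimal reward of instance 0 is $r_0^*=\frac12+\frac q8$. Rearranging the constraint, and using $f\le g$, shows that feasibility implies
\begin{equation}\label{eq:two}
r_0^*-r(\bar x_t)\ge\frac{g\bar b_t}{2\kappa}\ \text{ in instance 0},\qquad
r_0^*-r(\bar x_t)\ge\frac\Delta{2\kappa}\ \text{ in instance 1}.
\end{equation}
Let $E$ be the event that $\sum_t\bar b_t\le2\kappa R/g$ and $\sum_t(r_0^*-r(\bar x_t))\le R$. By \eqref{eq:two}, it has probability at least $0.9$ in instance 0.

Stop the interaction just before the running sum of the $\bar b_t$ would exceed $2\kappa R/g$. The stopped history determines whether $E$ occurs. Every vector $v$ supported on $S$ satisfies $\|v\|_{\Sigma^+}\le\|v\|/\sigma$. The conditional expected Kullback--Leibler divergence between the two instances in round $t$ is therefore at most $\Delta^2/\vav+Nf^2\bar b_t/\sigma^2$. By the chain rule, the divergence between the stopped histories is at most
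\[
\frac{T\Delta^2}{\vav}+\frac{Nf^2}{\sigma^2}\cdot\frac{2\kappa R}g=\frac{T\Delta^2}{\vav}+\frac{8R\Delta^2}{\vho}<\frac12 .
\]
By Pinsker's inequality, $E$ has probability at least $0.4$ in instance 1. There it intersects the event of feasibility, so \eqref{eq:two} gives $R\ge T\Delta/(2\kappa)$. Hence
\[
R\ge\min\Big\{\frac{qT}8,\ \frac{\sqrt{\vav T}}{8\kappa},\ \Big(\frac{\vho T^2}{144\kappa^2}\Big)^{1/3}\Big\}.
\]
If $q=1$, this is $\Omega(\mathcal H)$. If $q<1$, then $\vho T^2/\kappa^2=\sigma^2q^3T^2/|S|\le(qT)^3$, and it is again $\Omega(\mathcal H)$.
\end{proof}

\begin{remark}
Theorems \ref{thm:upper} and \ref{thm:lower} show that the minimax regret is $\tilde\Theta(\mathcal L+\mathcal H)$ whenever $\diam G=\tilde O(\mathcal L+\mathcal H)$. This covers all horizons on graphs whose spectral gap is bounded away from zero, since those graphs have diameter $O(\log N)$. The upper bound uses only second moments of the noise. So Gaussian noise is, up to logarithms, the hardest noise with a given covariance.
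\end{remark}

\section{Examples}

We now evaluate \eqref{eq:rate}, taking $\diam G=O(\log N)$. For symmetric covariances the maximization over sets disappears.

\begin{corollary}\label{cor:sym}
Suppose that $\Sigma$ is invariant under a transitive group of permutations of the agents and has eigenvalues $\nu_1\le\dots\le\nu_N$. Then $\vho=\nu_1/N$ and
\[
\varepsilon(n)=\sup\Big\{a\in(0,1]:\ \frac1N\sum_j\frac{a^2}{a^2+d\nu_j}\le\frac dn\Big\}.
\]
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:df}(a) and symmetry, $\ell_i(S,s)\ge\ell_i([N],s)=\df([N],s)/N$. So $([N],a)$ is unresolved whenever $(S,a)$ is, which gives the formula for $\varepsilon(n)$. Averaging $\sigma^2I_S\preceq\Sigma$ over the group gives $\sigma^2|S|/N\le\nu_1$, and equality is attained at $S=[N]$.
\end{proof}

\subsection{Independent Noise and a Common Shock}
Let $\Sigma=(1-\rho)I+\rho\one\one^\top$, with $N\ge2$ and $\rho\in[0,1]$. For $n\ge4d$, Corollary~\ref{cor:sym} gives $\varepsilon(n)\asymp\min\{1,d\sqrt{(1-\rho)/n}\}$. Up to logarithms, the minimax regret is the smaller of $T$ and
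\[
d+\frac d\kappa\sqrt{(1-\rho)T}+\min\Big\{\frac{\sqrt{\rho T}}\kappa,\ \Big(\frac{(1-\rho)T^2}{N\kappa^2}\Big)^{1/3}\Big\}.
\]
At $\rho=0$ this is the single-agent rate $d\sqrt T/\kappa$ for every $N$. For $\rho>0$, the shock drops out of the term that carries the dimension and affects only certification.

\subsection{A Continuum of Regret Exponents}
Let $\Lambda$ be the Laplacian of a cycle on $N\ge3$ agents, which need not be the communication graph. Take $\Sigma=(\Lambda/4)^{p/2}$ with $p\in(1,2]$, and regard $p$, $d$ and $\kappa$ as constants. The eigenvalues are $\sin^p(\pi j/N)$ for $0\le j<N$. Thus $\Sigma_{ii}\in[1/2,1]$, and a single agent facing this noise has minimax regret $\tilde\Theta(\sqrt T)$.

For the network, $\vav=0$, so $\mathcal H=0$. Comparison with an integral gives $\df([N],s)/N\asymp1/N+s^{1/p}$ for $s\le1$. Hence $\varepsilon(n)=O(n^{-p/2})$, with a matching lower bound for $n$ up to a constant multiple of $N$. Moreover, $\varepsilon(n)=0$ for $n>dN$. The minimax regret is
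\[
\tilde\Theta\big(\min\{T,N\}^{1-p/2}\big).
\]
Taking $N=T$ yields every exponent in $[0,1/2)$. The case $p=2$ describes independent random flows of customers between adjacent stores, and there the regret is polylogarithmic.

\subsection{Long and Short Horizons}
Fix any $\Sigma\succ0$, and let $\sigma_i^2=1/(\Sigma^{-1})_{ii}$ be the error variance of the best linear prediction of agent $i$'s noise from all the others. As $s\to0$, $\df(S,s)\sim s\sum_{i\in S}\sigma_i^{-2}$. Therefore
\[
\lim_{n\to\infty}\frac{\sqrt n\,\varepsilon(n)}d=\max_S\frac{|S|}N\Big(\frac1{|S|}\sum_{i\in S}\sigma_i^{-2}\Big)^{-1/2}.
\]
By Jensen's inequality this is at most $\bar\sigma=\frac1N\sum_i\sigma_i$. Taking $S$ to consist of the $k$ largest $\sigma_i$, for each $k$, shows that it is at least $\bar\sigma/(1+\ln N)$. So for very long horizons, $\mathcal L$ is $d\bar\sigma\sqrt T/\kappa$ up to a factor $O(\log(2N))$, as if each agent observed the noise of all the others.

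This limit does not describe shorter horizons. For $\Sigma=I-\one\one^\top/N$ with $N\ge2$, each agent's noise is exactly determined by the others. Yet Corollary~\ref{cor:sym} gives the rate $\min\{T',d\sqrt{T'}/\kappa\}$ with $T'=\min\{T,dN\}$. Each round provides one noiseless equation, and the network needs about $dN$ of them before it improves on the single-agent rate.

\section{Conclusion and future work}

We determined the minimax regret of cooperative constrained linear bandits with personalized actions, for every noise covariance and horizon, up to logarithmic factors and an additive diameter. Agents with unrelated parameters can gain from cooperation by cancelling noise. The size of the gain is set by the resolution \eqref{eq:eps} and by the cost of certifying the shared budget.

The result has limits. It assumes a known covariance and a fixed convex decision set, whereas the formulation of \cite{source} lets the set vary. Messages are unrestricted in length, and we have not given an efficient way to compute the design of Lemma~\ref{lem:design}. We have also not determined the exact additive dependence on the graph. Attaining the rate with short messages and with changing decision sets remains open.

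\end{document}
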